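\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{indentfirst}
\usepackage[a4paper,total={160mm,240mm]}{geometry}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{The generalized antiGriesmer bound for codes with an excluded simplex minor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $q$ be a power of a prime $p$, and let $\delta_r$ be the maximum $r$-dimensional subcode support weight of a full-length $[n,k]_q$ code. The generalized antiGriesmer bound improves the averaging bound $\delta_r\ge(1-q^{-r})n$ by at most $nq^{-k}+\log_qn+3$. We determine, up to a constant factor, the best possible improvement when the $p$-ary simplex code of a fixed dimension $t\ge3$ is excluded as a minor. For such codes, the least value of $\delta_r-(1-q^{-r})n$ has order $\min\{n/q^r,\ k/q^r+n/k+\sqrt n\}$, with constants depending only on $q$ and $t$. This extends the order of magnitude of Edwards' two bounds for maximum cuts from graphs to codes, and it divides the minor-closed families of $q$-ary codes into three types. We also show that the codes with such an excluded minor that attain the generalized antiGriesmer bound with $\delta_r<n$ have bounded dimension.
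\end{abstract}

\noindent\textbf{Keywords.} generalized antiGriesmer bound; subcode support weight; residual code; shortened subcode; excluded minor; maximum cut

\medskip
\noindent\textbf{MSC 2020.} 94B05; 94B65; 05B35

\section{Introduction}\label{sec:introduction}

All codes in this paper are nonzero linear codes over $\F_q$, where $q$ is a power of the prime $p$. A code has \textit{full length} if none of its coordinates vanishes identically. For an $[n,k]_q$ code $C$, we write $\delta_r(C)$ for the largest support size of an $r$-dimensional subcode.

The generalized antiGriesmer bound says that a full-length code satisfies
\begin{equation}\label{eq:antigriesmer}
n\le a_q^{(r)}(k,\delta_r),\qquad\text{where}\quad a_q^{(r)}(k,x)=x+\sum_{i=1}^{k-r}\left\lfloor\frac{(q-1)x}{q^i(q^r-1)}\right\rfloor .
\end{equation}
For $r=1$, it was obtained by Chen and Xie \cite{ChenXie} for projective codes of restricted length, and by Zhang, Chen, Lin, and Liu \cite{ZCLL} in general. Xie, Chen, Ding, and Li \cite{XCDL} treated projective codes for every $r$. Deng \cite{Deng} gave three proofs of \eqref{eq:antigriesmer}, showed that it is equivalent to the generalized Griesmer bound, and studied the case of equality. For $r=1$, Zhang and Liang \cite{ZhangLiang} have since determined the possible divisibility defects of the extremal codes.

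Averaging alone gives $\delta_r\ge(1-q^{-r})n$, so we measure a lower bound by the \textit{surplus}
\[
\sigma_r(C)=\delta_r(C)-(1-q^{-r})n .
\]
The surplus guaranteed by \eqref{eq:antigriesmer} is at most $nq^{-k}+\log_qn+3$; see Lemma~\ref{lem:strength}. Simplex codes attain \eqref{eq:antigriesmer}, and their direct sums have at most logarithmic surplus at every length. Two of the proofs in \cite{Deng} proceed by passing to residual codes and shortened subcodes. This suggests asking how far the bound can be improved for a code from which no large simplex code can be obtained by puncturing and shortening, that is, a code with no large simplex \textit{minor}.

Cut codes of graphs show what can be expected. Edwards \cite{Edwards1973,Edwards1975} proved that a connected graph with $n$ edges and $k+1$ vertices has a cut of size at least $n/2+(\sqrt{8n+1}-1)/8$, and also a cut of size at least $n/2+k/4$. The known proofs work with the vertices of the graph, which a general code does not have. For arbitrary full-length codes, the theorem of Nelson and Norin \cite[Theorem~1.1]{NelsonNorin} on independent flats implies $\sigma_1\ge k/(q\log_2(n+1))$; for $q=2$, see also Crowston et al.\ \cite{Crowston}. Minor-closed families of codes were studied by Kashyap \cite{Kashyap} and by Nelson and van Zwam \cite{NelsonVanZwam}, whose bounds concern the minimum distance.

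Our aim is to answer the question up to a constant factor for all $n$, $k$ and $r$. Fix $t\ge3$. We prove that the least surplus of a full-length $[n,k]_q$ code with no $\PG(t-1,p)$-minor lies between two positive constant multiples of
\begin{equation}\label{eq:order}
\min\left\{\frac{n}{q^r},\ \frac{k}{q^r}+\frac nk+\sqrt n\right\},
\end{equation}
where the constants depend only on $q$ and $t$ (Theorem~\ref{thm:main} and Proposition~\ref{prop:graphs}). When $q$ is prime, the lower bound applies to every proper minor-closed family. The terms $n/k$ and $\sqrt n$ do not decrease with $r$, although the support size of $r$ random codewords of a projective code has standard deviation less than $\sqrt{n/q^r}$. The main step, Theorem~\ref{thm:circuits}, is that $N$ points with no such minor contain at most $(K\sqrt N)^j$ circuits of size $j$, where $K=K(q,t)$.

We use the growth rate theorem of Geelen, Kung, and Whittle \cite{GKW}, but not the structure theory of matroid minors. The idea of reading a growth rate as a bound on a shatter function is due to Davies, Hatzel, Knauer, McCarty, and Ueckerdt \cite{Davies}, who applied it to girth. We combine it with the one-inclusion inequality of Haussler, Littlestone, and Warmuth \cite{HLW}.

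Section~\ref{sec:preliminaries} contains the notation and three elementary lemmas. In Section~\ref{sec:shortening}, we obtain the term $k/q^r$ by repeated shortening. In Section~\ref{sec:counting}, we count circuits. In Section~\ref{sec:residual}, we apply this count to a random residual code, complete the lower bound, and estimate the least $r$ with $\delta_r=n$. Section~\ref{sec:sharpness} gives the matching examples, the three types of minor-closed families, and a consequence for equality in \eqref{eq:antigriesmer}.

\section{Preliminaries and notation}\label{sec:preliminaries}

Let $C$ be a full-length $[n,k]_q$ code. We put $\delta_r(C)=n$ for $r>k$, so that $\sigma_r(C)$ is defined for every $r\ge1$. The columns of a generator matrix form a multiset $\mathcal M_C$ of points in the projective space of $V=\F_q^k$. Let $A_C$ be the set of points of positive multiplicity, and put $N(C)=|A_C|$. Codewords are linear forms on $V$, and $n-\delta_r(C)$ is the least multiplicity of the common kernel of $r$ linear forms. Choosing the forms at random shows that
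\[
0\le\sigma_r(C)=\frac n{q^r}-\bigl(n-\delta_r(C)\bigr)\le\frac n{q^r}.
\]

We regard a set $A$ of points as a simple matroid and follow the terminology of \cite{OxleyBook}. Its span is $\langle A\rangle$, and $\rk A=\dim\langle A\rangle$. A \textit{circuit} is a minimal dependent subset, and a \textit{triangle} is a circuit of size three. For a function $y$ on $A$ and $S\subseteq A$, write $y(S)=\sum_{a\in S}y(a)$.

For a subspace $W$, let $A/W$ be the set of images in the projective space of $V/W$ of the points of $A$ outside $W$. The points of $A$ with a given image form a \textit{class modulo $W$}. A \textit{minor} of $A$ is a subset of $A/W$, where $W$ is spanned by points of $A$. In terms of codes, the quotient corresponds to shortening and the subset to puncturing. We call $A$ \textit{$t$-simplex-free} if none of its minors is isomorphic, as a matroid, to $\PG(t-1,p)$. This property passes to minors. A code $C$ is $t$-simplex-free if $A_C$ is.

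We need two cases of the growth rate theorem. Here $M(K_v)$ is the cycle matroid of the complete graph.

\begin{theorem}[\cite{GKW,GW}]\label{thm:growth}
Let $A$ be a set of points over $\F_q$.
\begin{enumerate}
\item There is $\kappa=\kappa(q,t)\ge1$ such that $|A|\le\kappa(\rk A)^2$ if $A$ is $t$-simplex-free.
\item There is an integer $\ell=\ell(q,v)$ such that $|A|\le\ell\rk A$ if $A$ has no $M(K_v)$-minor.
\end{enumerate}
\end{theorem}

For the first part, \cite{GKW} shows that a minor-closed class omitting some simple matroid of rank two either satisfies a quadratic bound or contains all matroids representable over some finite field. For a class of $\F_q$-representable matroids, that field must have characteristic $p$, and the class then contains $\PG(t-1,p)$.

From now on, $t\ge3$ and $\kappa$ are fixed, and $\theta\ge1$ denotes the largest integer with $2^\theta\le(q-1)\kappa\theta^2+1$.

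The first lemma measures the strength of \eqref{eq:antigriesmer}.

\begin{lemma}\label{lem:strength}
Let $1\le r\le k\le n$. If $x\ge0$ is an integer with $a_q^{(r)}(k,x)\le n$, then
\[
x-(1-q^{-r})n\le nq^{-k}+\log_qn+2 .
\]
Hence, the least $\delta_r$ allowed by \eqref{eq:antigriesmer} is at most $(1-q^{-r})n+nq^{-k}+\log_qn+3$.
\end{lemma}

\begin{proof}
Without the floors, the sum in $a_q^{(r)}(k,x)$ equals $x(1-q^{r-k})/(q^r-1)$. Since $x\le n$, at most $\log_qn$ of its terms are at least $1$, and the other terms add up to less than $2$. Thus,
\[
n\ge\frac{1-q^{-k}}{1-q^{-r}}\,x-\log_qn-2,
\]
which gives the first statement. For the second, take $x$ to be one less than the least allowed value.
\end{proof}

Next we compare surpluses of different orders. The second inequality is a form of \cite[Proposition~3.1]{Deng}.

\begin{lemma}\label{lem:comparison}
For a full-length code and $1\le s\le r$, we have $\sigma_r\ge q^{s-r}\sigma_s$ and $\sigma_s\ge\sigma_r/2$.
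\end{lemma}

\begin{proof}
Adding $r-s$ random forms to $s$ optimal ones gives $n-\delta_r\le q^{s-r}(n-\delta_s)$, which is the first inequality. Let $U$ be a subcode of dimension $u=\min\{r,k\}$ and support size $\delta_r$. If $u\le s$, then $\delta_s=\delta_r$. Otherwise, the $s$-dimensional subcodes of $U$ have average support size $\delta_r(1-q^{-s})/(1-q^{-u})$. In both cases, $\delta_s\ge\delta_r(1-q^{-s})/(1-q^{-r})$. Therefore, $\sigma_s\ge\sigma_r(1-q^{-s})/(1-q^{-r})\ge\sigma_r/2$.
\end{proof}

Finally, we recall the principal partition of a weighted point set; see \cite{Fujishige}.

\begin{lemma}\label{lem:partition}
Let $A$ be a set of points and let $\mu:A\to\mathbb R_{>0}$. There are subspaces $0=W_0<\cdots<W_h=\langle A\rangle$, with layers $L_i=A\cap(W_i\setminus W_{i-1})$, such that the densities $D_i=\mu(L_i)/\dim(W_i/W_{i-1})$ are positive and strictly decreasing, and the function given by $y(a)=\mu(a)/D_i$ for $a\in L_i$ satisfies
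\begin{equation}\label{eq:layer}
y(R)\le\dim\bigl((\langle R\rangle+W_{i-1})/W_{i-1}\bigr)\qquad\text{for all }R\subseteq L_i.
\end{equation}
Moreover, $y(A)=\rk A$, and $y(R)\le\rk R$ for all $R\subseteq A$.
\end{lemma}

\begin{proof}
Among the subspaces $W>W_{i-1}$ spanned by points of $A$, choose $W_i$ to maximize $\mu(A\cap(W\setminus W_{i-1}))/\dim(W/W_{i-1})$ and, subject to this, to have the largest dimension. This choice gives \eqref{eq:layer}. If $D_{i+1}\ge D_i$, then $W_{i+1}$ would have been preferred to $W_i$, so the densities strictly decrease. Since $y(L_i)=\dim(W_i/W_{i-1})$, we have $y(A)=\rk A$. For $R\subseteq A$, choose in each $R\cap L_i$ a largest subset that is independent modulo $W_{i-1}$. The union of these subsets is independent, and by \eqref{eq:layer} its size is at least $y(R)$.
\end{proof}

\section{The shortening argument}\label{sec:shortening}

We first show that shortening at a typical point of an independent set identifies few points. This is a $q$-ary form of the one-inclusion inequality \cite{HLW}, and the proof follows the compression argument of Haussler \cite{Haussler}.

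\begin{lemma}\label{lem:shortening}
Let $A$ be $t$-simplex-free, let $S\subseteq A$, and let $B\subseteq A$ be independent. Then
\[
\sum_{b\in B}\bigl(|S|-|S/b|\bigr)\le\theta|S|.
\]
\end{lemma}

\begin{proof}
Extend $B$ to a basis of $\langle A\rangle$ consisting of points of $A$, and use it to introduce coordinates. Let $X$ consist of $0$ and all vectors representing points of $S$, so that $|X|=(q-1)|S|+1$. For a set $J$ of coordinates, let $X_J$ be the projection of $X$ onto $J$. If $W$ is spanned by the basis points outside $J$, then Theorem~\ref{thm:growth} gives
\begin{equation}\label{eq:shatter}
|X_J|=(q-1)|S/W|+1\le(q-1)\kappa|J|^2+1 .
\end{equation}

Label the field elements $0,1,\ldots,q-1$. An \textit{$i$-fibre} is a maximal subset of $X$ whose members agree outside coordinate $i$. To compress $X$ at $i$, replace the $i$-th entries in each $i$-fibre of size $u$ by $0,\ldots,u-1$. This preserves $|X|$, and it preserves $X_J$ if $i\notin J$. If $i\in J$, fix a pattern on $J\setminus\{i\}$. After the compression, the number of $i$-th entries occurring with this pattern is the size of the largest $i$-fibre having the pattern, and before the compression it was at least as large. Thus, no $|X_J|$ increases.

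A compression that changes the set decreases the sum of all labels. Hence, repeated compression ends with a set $X^*$ that is closed under decreasing entries. If $x\in X^*$ has support $J$, then $2^{|J|}\le|X^*_J|$, so $|J|\le\theta$ by \eqref{eq:shatter}. If $b$ is the $i$-th basis point and $J$ is the complement of $\{i\}$, then
\[
(q-1)\bigl(|S|-|S/b|\bigr)=|X|-|X_J|\le|X^*|-|X_J^*|=\#\{x\in X^*:x_i\ne0\}.
\]
The right-hand sides add up to at most $\theta(|X^*|-1)=\theta(q-1)|S|$.
\end{proof}

An \textit{independent flat} of $A$ is an independent set $I$ with $A\cap\langle I\rangle=I$. The preceding lemma allows a large one to be built one point at a time.

\begin{proposition}\label{prop:flat}
A $t$-simplex-free set $A$ of rank $k\ge1$ has an independent flat with more than $k/(8\theta+4)$ points.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:partition} with $\mu=1$. Then $y$ is constant on each layer and strictly increases from one layer to the next. For $I\subseteq A$, put
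\[
\Phi(I)=\sum_P\max_{a\in P}y(a),
\]
where $P$ runs over the classes modulo $\langle I\rangle$. We have $\Phi(I)\le\Phi(\emptyset)=k$. Let $I$ be a largest set with the following properties, all of which hold for the empty set:
\begin{enumerate}[(a)]
\item $I\cap L_i$ is independent modulo $W_{i-1}$ for every $i$;
\item $A\cap\langle I\rangle=I$;
\item $\Phi(I)\ge k-2\theta|I|$.
\end{enumerate}
By (a), the set $I$ is independent and $\langle I\rangle\cap W_i=\langle I\cap W_i\rangle$ for every $i$. Suppose that $|I|\le k/(8\theta+4)$.

Call $a\in L_i$ \textit{blocked} if it lies in $\langle I\cap L_i\rangle+W_{i-1}$. The points of $I$ are blocked, and by \eqref{eq:layer} the blocked points have total $y$-weight at most $|I|$. Call $a\notin I$ \textit{covered} if its class contains another point $a'$ with $y(a')\ge y(a)$. The covered points of a class $P$ have weight at most $2(y(P)-\max_Py)$, whether or not the maximum is attained only once. Hence, all covered points together have weight at most $2(k-\Phi(I))\le4\theta|I|$.

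Let $G$ be the set of points that are neither blocked nor covered. Every $a\in G\cap L_i$ is alone in its class. Indeed, another point of the class would have smaller weight and so would lie in $W_{i-1}$. Then $a$ would lie in $(\langle I\rangle+W_{i-1})\cap W_i=\langle I\cap L_i\rangle+W_{i-1}$ and would be blocked.

Since $\rk G\ge y(G)\ge k-(4\theta+1)|I|$, there is a set $B\subseteq G$ that is independent modulo $\langle I\rangle$ and has size at least $k-(4\theta+2)|I|\ge k/2$. Put $S_\lambda=\{a\in A:y(a)>\lambda\}/\langle I\rangle$. Lemma~\ref{lem:shortening}, applied in $A/\langle I\rangle$, gives
\[
\sum_{b\in B}\bigl(\Phi(I)-\Phi(I\cup\{b\})\bigr)=\int_0^\infty\sum_{b\in B}\bigl(|S_\lambda|-|S_\lambda/b|\bigr)\,d\lambda\le\theta\int_0^\infty|S_\lambda|\,d\lambda=\theta\Phi(I)\le\theta k .
\]
Thus, some $b\in B$ decreases $\Phi$ by at most $2\theta$, and $I\cup\{b\}$ satisfies (c). It satisfies (a) because $b$ is not blocked, and (b) because $b$ is alone in its class. This contradicts the choice of $I$.
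\end{proof}

We obtain the first term of the lower bound.

\begin{corollary}\label{cor:dimension}
A full-length $t$-simplex-free $[n,k]_q$ code satisfies $\sigma_r\ge k/\bigl((8\theta+4)q^r\bigr)$ for every $r\ge1$.
\end{corollary}

\begin{proof}
Let $I$ be the independent flat of $A_C$ given by Proposition~\ref{prop:flat}. Choose a linear form uniformly among those taking the value $1$ on fixed representatives of the points of $I$. Every other point of $A_C$ lies outside $\langle I\rangle$, so the form vanishes on it with probability $1/q$. Hence, $n-\delta_1\le(n-|I|)/q$, or equivalently, $\sigma_1\ge|I|/q$. Now apply Lemma~\ref{lem:comparison}.
\end{proof}

\begin{remark}
For $q=2$, the equality $|X_J|=2^{|J|}$ exhibits a $\PG(|J|-1,2)$-minor. We may therefore replace $\theta$ by $t-1$ in this section, and we obtain $\delta_1\ge n/2+k/(16t-8)$ without using Theorem~\ref{thm:growth}. The order in $t$ is correct, since direct sums of binary simplex codes of dimension $t-1$ have $\delta_1=n/2+k/(2t-2)$.
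\end{remark}

\section{The counting argument}\label{sec:counting}

In a simple graph with $N$ edges, the eigenvalues of the adjacency matrix show that there are at most $(2N)^{j/2}$ cycles of length $j$. We prove a bound of the same form for $t$-simplex-free sets. We first treat weighted triangles, then deduce that a small random sample is independent, and finally count all circuits.

\subsection{Triangles}

For $S\subseteq A$ and $a\in A$, let $\tau_S(a)$ be the number of pairs $\{b,c\}\subseteq S$ for which $\{a,b,c\}$ is a triangle.

\begin{lemma}\label{lem:fractional}
Let $A$ be $t$-simplex-free, and let $y:A\to\mathbb R_{\ge0}$ satisfy $y(R)\le\rk R$ for all $R\subseteq A$. Then $\sum_{a\in A}y(a)\tau_S(a)\le q\theta|S|$ for every $S\subseteq A$.
\end{lemma}

\begin{proof}
A class of $S$ modulo $a$ has size $u\le q$ and contributes $\binom u2\le q(u-1)$ to $\tau_S(a)$. Hence, $\tau_S(a)\le q(|S|-|S/a|)$. Choose a basis $B$ of $A$ greedily in order of decreasing $\tau_S$. It contains a basis of each set $R_\lambda=\{a:\tau_S(a)\ge\lambda\}$, so
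\[
\sum_{a\in A}y(a)\tau_S(a)=\sum_{\lambda\ge1}y(R_\lambda)\le\sum_{\lambda\ge1}|B\cap R_\lambda|=\sum_{b\in B}\tau_S(b).
\]
The result follows from Lemma~\ref{lem:shortening}.
\end{proof}

Put $\Lambda=7q\theta\sqrt\kappa$.

\begin{proposition}\label{prop:triangles}
Let $A$ be $t$-simplex-free and let $w:A\to\mathbb R_{>0}$. Then
\[
\sum_{\{a,b,c\}}w(a)w(b)w(c)\le\Lambda\Bigl(\sum_{a\in A}w(a)^2\Bigr)^{3/2},
\]
where the first sum is over the triangles of $A$.
\end{proposition}

\begin{proof}
Put $\mu=w^2$ and normalize so that $\mu(A)=1$. Apply Lemma~\ref{lem:partition}, and write $D(a)=D_i$ for $a\in L_i$, so that $\mu(a)=y(a)D(a)$. For each triangle, fix one labelling $(a,b,c)$ with $D(a)\ge\max\{D(b),D(c)\}$ and $\mu(b)\ge\mu(c)$. By the Cauchy--Schwarz inequality, the sum to be estimated is at most $\sqrt{\Sigma_1\Sigma_2}$, where
\[
\Sigma_1=\sum_{(a,b,c)}y(a)\mu(c),\qquad\Sigma_2=\sum_{(a,b,c)}D(a)\mu(b).
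\]
Let $S_\lambda=\{x\in A:\mu(x)>\lambda\}$. If $c\in S_\lambda$, then $b\in S_\lambda$. Hence, Lemma~\ref{lem:fractional} gives
\[
\Sigma_1\le\int_0^\infty\sum_{a\in A}y(a)\tau_{S_\lambda}(a)\,d\lambda\le q\theta\int_0^\infty|S_\lambda|\,d\lambda=q\theta .
\]

For $i\in\mathbb Z$, let $\rho_i$ be the rank of $\{x\in A:D(x)\ge2^i\}$. This set spans one of the subspaces $W_j$, and $\sum_jD_j\dim(W_j/W_{j-1})=1$. Therefore,
\begin{equation}\label{eq:dyadic}
2^i\rho_i\le1,\qquad\sum_{i\in\mathbb Z}2^i\rho_i=\sum_j\dim(W_j/W_{j-1})\sum_{i:\,2^i\le D_j}2^i\le2 .
\end{equation}
Fix $i$ with $\rho=\rho_i\ge1$, and let $W$ be the corresponding subspace. Let $W'$ be spanned by $W$ and the $\rho$ largest classes modulo $W$, or by $W$ and all classes if there are fewer than $\rho$. The set $S=A\cap W'$ has rank at most $2\rho$, so $|S|\le4\kappa\rho^2$. It follows that every class outside $W'$ has at most $4\kappa\rho$ points.

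Consider the triangles with $2^i\le D(a)<2^{i+1}$. In each of them, $a$ lies in $W$. If $b\notin S$, then $c$ belongs to the class of $b$, and $a$ is the only point of $W$ on the line through $b$ and $c$. The sum of $\mu(b)$ over these triangles is therefore at most $4\kappa\rho$. If $b\in S$, then $a,c\in S$ and $\mu(b)\le2^{i+1}y(b)$. By Lemma~\ref{lem:fractional} and \eqref{eq:dyadic}, the sum of $\mu(b)$ over these triangles is at most
\[
2^{i+1}\sum_{b\in A}y(b)\tau_S(b)\le2^{i+1}q\theta\cdot4\kappa\rho^2\le8q\theta\kappa\rho .
\]
Summing over $i$ and using \eqref{eq:dyadic} again, we find $\Sigma_2\le\sum_i2^{i+1}\cdot12q\theta\kappa\rho_i\le48q\theta\kappa$. Thus, $\sqrt{\Sigma_1\Sigma_2}\le\Lambda$.
\end{proof}

\subsection{Circuits of arbitrary size}

The weights in Proposition~\ref{prop:triangles} allow us to follow the sizes of the classes during random shortening.

\begin{lemma}\label{lem:sample}
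Let $A$ be a $t$-simplex-free set of $N\ge1$ points, and put $m=\lfloor\sqrt N/(136\Lambda)\rfloor$. If $P_1,\ldots,P_m$ are drawn uniformly from $A$ with replacement, then they span a subspace of dimension $m$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $U_j=\langle P_1,\ldots,P_j\rangle$. For $b\in A/U_j$, let $w_j(b)$ be the size of the corresponding class divided by $N$. Put
\[
Y_j=\sum_{b\in A/U_j}w_j(b)^2,\qquad z_j=\frac{|A\cap U_j|}{N},
\]
so that $Y_0=1/N$ and $z_0=0$. Condition on $P_1,\ldots,P_j$. With probability $z_j$, the point $P_{j+1}$ lies in $U_j$ and nothing changes. With probability $w_j(b)$, its image is $b$. In that case, $z_{j+1}=z_j+w_j(b)$, and on each line through $b$ the other points are merged. Hence, $Y_{j+1}-Y_j\le2\sum w_j(a)w_j(c)$, where the sum is over the triangles $\{a,b,c\}$ of $A/U_j$ containing $b$. By Proposition~\ref{prop:triangles}, the conditional expectations satisfy
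\[
\mathbb E(z_{j+1}-z_j)=Y_j,\qquad\mathbb E(Y_{j+1}-Y_j)\le6\Lambda Y_j^{3/2}.
\]

Let $\nu$ be the least $j$ with $Y_j>8/N$, and put $\nu=\infty$ if there is none. Since $6\cdot8^{3/2}<136$,
\[
\mathbb EY_{\min\{m,\nu\}}\le\frac1N+6\Lambda m\Bigl(\frac8N\Bigr)^{3/2}\le\frac2N .
\]
By Markov's inequality, $\nu\le m$ has probability at most $1/4$. Similarly, $\mathbb Ez_{\min\{j,\nu\}}\le8j/N$. The probability that $\nu>j$ and $P_{j+1}$ lies in $U_j$ is thus at most $8j/N$. These bounds, for $0\le j<m$, add up to at most $4m^2/N\le1/4$.
\end{proof}

If there were too many circuits of one size, there would be too many sets containing exactly one circuit. This gives the main estimate of the section. Put $K=1088\Lambda$.

\begin{theorem}\label{thm:circuits}
For every $j\ge3$, a $t$-simplex-free set of $N$ points has at most $(K\sqrt N)^j$ circuits of size $j$.
\end{theorem}

\begin{proof}
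We may assume that $N\ge1$. Let $c_j$ be the number of these circuits, and let $m$ be as in Lemma~\ref{lem:sample}. It suffices to prove that $c_j\le(8N/(m+1))^j$. If $2j\ge m+1$, this follows from $c_j\le\binom Nj\le(eN/j)^j$.

Let $2j\le m$, put $l=\lfloor m/4\rfloor$, and fix a circuit $Z$ of size $j$. Condition on $\{P_1,\ldots,P_m\}$ being a given independent set of size $m$; its order is then uniformly distributed. Since $\rk Z=j-1$, the set becomes independent modulo $\langle Z\rangle$ after the removal of $j-1$ suitable points. None of these points is among $P_1,\ldots,P_l$ with probability
\[
\prod_{i=0}^{j-2}\Bigl(1-\frac l{m-i}\Bigr)\ge2^{1-j}.
\]
By Lemma~\ref{lem:sample}, the points $P_1,\ldots,P_l$ are therefore independent modulo $\langle Z\rangle$ with probability at least $2^{-j}$. In other words, at least $2^{-j}N^l/l!$ sets $I$ of size $l$ are independent modulo $\langle Z\rangle$.

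For each such $I$, the set $Z\cup I$ has $l+j$ points, and $Z$ is its only circuit. Different pairs $(Z,I)$ thus give different sets, and
\[
c_j\,2^{-j}\frac{N^l}{l!}\le\frac{N^{l+j}}{(l+j)!}.
\]
Hence, $c_j\le(2N/(l+1))^j\le(8N/(m+1))^j$.
\end{proof}

\section{The residual argument}\label{sec:residual}

Choose $s$ linear forms independently and uniformly, and let $F$ be the set of points of $A_C$ in their common kernel. This is the point set of the residual code of $C$ with respect to the subcode spanned by the forms. A circuit of size $j$ has rank $j-1$, so it lies in $F$ with probability $q^{s(1-j)}$.

\subsection{The lower bound}

Once $q^s$ is a large multiple of $\sqrt{N(C)}$, the set $F$ is nearly independent, and one further codeword is nonzero on almost all of it. Put $K'=2q^2K^3$.

\begin{proposition}\label{prop:residual}
Let $C$ be a full-length $t$-simplex-free code of length $n$, and let $N=N(C)$. For every $r\ge1$,
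\[
n-\delta_r(C)\le\frac{K'n\sqrt N}{q^{2r}} .
\]
\end{proposition}

\begin{proof}
Put $Q=q^{r-1}$, so that the right-hand side is $2K^3n\sqrt N/Q^2$. If $Q<2K\sqrt N$, this exceeds $n/q^r$ and there is nothing to prove. Assume that $Q\ge2K\sqrt N$, and take $F$ as above with $s=r-1$.

For an integer $\lambda\ge1$, let $A_\lambda$ be the set of points of multiplicity at least $\lambda$. Then $\sum_\lambda|A_\lambda|=n$. Applying Theorem~\ref{thm:circuits} to each $A_\lambda$, we obtain
\[
\sum_{|Z|=j}\min_{a\in Z}\mathcal M_C(a)\le\sum_{\lambda\ge1}K^j|A_\lambda|^{j/2}\le K^jN^{j/2-1}n,
\]
where $Z$ runs over the circuits of $A_C$ of size $j$. In every circuit contained in $F$, mark one point of least multiplicity. The expected total multiplicity of the marked points is at most
\[
\sum_{j\ge3}Q^{1-j}K^jN^{j/2-1}n=\frac{K^3n\sqrt N}{Q^2}\sum_{i\ge0}\Bigl(\frac{K\sqrt N}Q\Bigr)^i\le\frac{2K^3n\sqrt N}{Q^2}.
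\]
Fix $r-1$ forms for which this bound holds. The unmarked points of $F$ contain no circuit, so some linear form vanishes on none of them. Adding this form leaves only marked points in the common kernel.
\end{proof}

We now combine this estimate with the result of Section~\ref{sec:shortening}.

\begin{theorem}\label{thm:main}
For every prime power $q$ and every $t\ge3$, there is $c=c(q,t)>0$ with the following property. If $C$ is a full-length $t$-simplex-free $[n,k]_q$ code and $r\ge1$, then
\[
\delta_r(C)\ge(1-q^{-r})n+c\min\left\{\frac n{q^r},\ \frac k{q^r}+\frac nk+\sqrt n\right\}.
\]
\end{theorem}

\begin{proof}
Put $N=N(C)$, and let $r_0$ be the least integer with $q^{r_0}\ge2K'\sqrt N$. If $r\ge r_0$, then Proposition~\ref{prop:residual} gives $\sigma_r\ge n/(2q^r)$. If $r<r_0$, then Lemma~\ref{lem:comparison} gives $\sigma_r\ge\sigma_{r_0}/2\ge n/(4q^{r_0})$. Since $q^{r_0}<2qK'\sqrt N$, in both cases
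\begin{equation}\label{eq:points}
\sigma_r\ge\min\left\{\frac n{2q^r},\ \frac n{8qK'\sqrt N}\right\}.
\end{equation}
We have $N\le n$ and $N\le\kappa k^2$, so $n/k+\sqrt n\le(1+\sqrt\kappa)\,n/\sqrt N$. Hence, \eqref{eq:order} is at most
\[
\frac k{q^r}+(1+\sqrt\kappa)\min\left\{\frac n{q^r},\ \frac n{\sqrt N}\right\}.
\]
By Corollary~\ref{cor:dimension} and \eqref{eq:points}, each of the two summands is at most a constant multiple of $\sigma_r$.
\end{proof}

\subsection{Subcodes of full support}

For arbitrary full-length codes, $\delta_r<n$ implies $N(C)\ge(q^{r+1}-1)/(q-1)$. This is the bound of Bose and Burton \cite{BoseBurton}, and it is contained in \eqref{eq:antigriesmer}. With an excluded simplex minor, the exponent is essentially doubled. We use a theorem of Seymour, recorded in \cite{DOO}: if $Z$ is a largest circuit of a connected matroid $M$, then every circuit of $M/Z$ is smaller than $Z$.

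\begin{theorem}\label{thm:critical}
There is $K''=K''(q,t)$ such that every full-length $t$-simplex-free code $C$ of length $n$ satisfies $\delta_r(C)=n$ whenever $q^r\ge K''\sqrt N\,(\log_22N)^4$, where $N=N(C)$.
\end{theorem}

\begin{proof}
We first show, by induction on $J\ge1$, that a matroid $M$ of positive rank with no circuit larger than $J$ has a cocircuit of rank at most $J^2$. We may assume that $M$ is connected and has rank greater than $J^2$. Then $M$ has a circuit and no loop, so $J\ge2$. Let $Z$ be a largest circuit. By Seymour's theorem and induction, $M/Z$ has a cocircuit of rank at most $(J-1)^2$. This is also a cocircuit of $M$, and its rank in $M$ is at most $(J-1)^2+J-1\le J^2$.

Choose $Q=q^s$ with $2K\sqrt N\le Q<2qK\sqrt N$, and put $J=\lfloor\log_2Q\rfloor+1$. By Theorem~\ref{thm:circuits}, the expected number of circuits of $F$ larger than $J$ is at most $\sum_{j>J}Q2^{-j}<1$. Fix $s$ forms for which there is no such circuit. By the first paragraph and Theorem~\ref{thm:growth}, every nonempty $S\subseteq F$ has a cocircuit with at most $\kappa J^4$ points.

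Choose $u$ with $\kappa J^4<q^u\le q\kappa J^4$. Following Oxley \cite{Oxley1978}, we show by induction on $|S|$ that some linear map $\langle S\rangle\to\F_q^u$ vanishes on no point of $S$. The points outside a small cocircuit of $S$ span a hyperplane $H$ of $\langle S\rangle$, on which such a map exists by induction. An extension is determined by its value on one vector outside $H$, and each point of the cocircuit excludes one of the $q^u$ values. Hence, a suitable extension exists. Taking $S=F$ gives $\delta_{s+u}(C)=n$, and $q^{s+u}\le2q^2K\kappa\sqrt N J^4$.
\end{proof}

\section{Sharpness and equality cases}\label{sec:sharpness}

The \textit{cut code} of a loopless multigraph, with its edges oriented arbitrarily, consists of the vectors $(x_u-x_v)_{uv}$ indexed by the edges, where $x$ runs over the $\F_q$-valued functions on the vertices. If the graph is connected and has $n$ edges and $k+1$ vertices, this is a full-length $[n,k]_q$ code. All its minors are graphic, and a simple graphic matroid of rank three has at most six points. Hence, the code is $t$-simplex-free for every $t\ge3$. Moreover, $n-\delta_r$ is the least number of monochromatic edges in a colouring of the vertices with $q^r$ colours.

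These codes show that Theorem~\ref{thm:main} cannot be improved, apart from the value of $c$, for any choice of the parameters.

\begin{proposition}\label{prop:graphs}
For all $n\ge k\ge1$, there is an $[n,k]_q$ cut code such that, for every $r\ge1$,
\[
\sigma_r\le\min\left\{\frac n{q^r},\ \frac k{q^r}+\frac nk+3\sqrt n\right\}.
\]
\end{proposition}

\begin{proof}
Put $Q=q^r$. By convexity, every colouring of $K_v$ with $Q$ colours has at least $v^2/(2Q)-v/2\ge\binom v2/Q-v/2$ monochromatic edges. For $m\ge0$, let $v\ge1$ be the largest integer with $\binom v2\le m$. Form a simple graph $G_m$ with $m$ edges by joining one new vertex to $m-\binom v2<v$ vertices of $K_v$. Every colouring of $G_m$ has at least
\begin{equation}\label{eq:turan}
m/Q-v\ge m/Q-\sqrt{2m}-1
\end{equation}
monochromatic edges.

Write $n-k=\lambda\binom{k+1}2+m$ with $0\le m<\binom{k+1}2$. On $k+1$ vertices, take the edge-disjoint union of a spanning tree, $\lambda$ copies of $K_{k+1}$, and a copy of $G_m$. Every colouring has at least $(n-k)/Q-\lambda(k+1)/2-\sqrt{2m}-1$ monochromatic edges. Since $\lambda(k+1)/2\le n/k$ and $\sqrt{2m}+1\le3\sqrt n$, the second bound follows. The bound $\sigma_r\le n/q^r$ holds for every code.
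\end{proof}

Call a family $\mathcal F$ of full-length $q$-ary codes \textit{minor-closed} if it contains every full-length $q$-ary code whose column matroid is isomorphic to a minor of the column matroid of a member. We say that $\mathcal F$ contains a matroid if some member has this column matroid. Let $\sigma_r(\mathcal F,n)$ be the least value of $\sigma_r$ over the members of length $n$, whenever there is one.

\begin{theorem}\label{thm:trichotomy}
Let $\mathcal F$ be a minor-closed family of full-length $q$-ary codes. The following statements hold for all $n$ and $r$, with implied constants depending only on $q$ and $\mathcal F$.
\begin{enumerate}
\item If $\mathcal F$ contains $\PG(t-1,p)$ for every $t$, then $\sigma_r(\mathcal F,n)\le2\log_pn+2$.
\item If $\mathcal F$ omits some $\PG(t-1,p)$ but contains $M(K_v)$ for every $v\ge2$, then
\[
\sigma_r(\mathcal F,n)=\Theta\bigl(\min\{n/q^r,\sqrt n\}\bigr).
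\]
\item If $\mathcal F$ omits $M(K_v)$ for some $v\ge2$, then $\sigma_r(\mathcal F,n)=\Theta(n/q^r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, put $u_i=(p^i-1)/(p-1)$. Since $u_{i+1}=pu_i+1$, the greedy algorithm writes $n$ as a sum of at most $p(\log_pn+1)$ of these numbers. Take the direct sum of the corresponding $p$-ary simplex codes and extend the scalars to $\F_q$. The resulting code belongs to $\mathcal F$, since its columns are distinct points over $\F_p$. On a summand of dimension $i$, any $r$ forms define an $\F_p$-linear map $\F_p^i\to\F_q^r$. Its kernel contains at least $(p^i/q^r-1)/(p-1)\ge u_i/q^r-1/(p-1)$ points. Summing over the summands gives $\sigma_r\le p(\log_pn+1)/(p-1)$.

In the second case, all members are $t$-simplex-free for some $t\ge3$, so the lower bound follows from Theorem~\ref{thm:main}. The cut code of the simple graph $G_n$ belongs to $\mathcal F$, and \eqref{eq:turan} gives the upper bound.

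In the third case, Theorem~\ref{thm:growth} gives $|S|\le\ell\rk S$ for every $C\in\mathcal F$ and every $S\subseteq A_C$. By the covering theorem of Edmonds \cite{Edmonds}, this condition implies that $A_C$ is a union of $\ell$ independent sets. For each of them, some form vanishes on none of its points. Hence, $\delta_\ell=n$. It follows that $\sigma_r=n/q^r$ for $r\ge\ell$, and Lemma~\ref{lem:comparison} gives $\sigma_r\ge n/(2q^\ell)$ for $r<\ell$.
\end{proof}

The lower bound also restricts the codes that attain \eqref{eq:antigriesmer}. If their dimension is large and $\delta_r<n$, they must have a large simplex minor.

\begin{corollary}\label{cor:equality}
For every $t\ge3$, there is $k_0=k_0(q,t)$ with the following property. If a full-length $[n,k]_q$ code with $k>k_0$ satisfies $\delta_r<n=a_q^{(r)}(k,\delta_r)$ for some $r$, then it has a $\PG(t-1,p)$-minor.
\end{corollary}

\begin{proof}
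Suppose that $C$ is $t$-simplex-free and satisfies $\delta_r<n=a_q^{(r)}(k,\delta_r)$. Put $N=N(C)$. The projective code with point set $A_C$ has $\delta_r<N$, so Proposition~\ref{prop:residual} gives $q^{2r}\le K'N^{3/2}$. By \eqref{eq:points}, we have $\sigma_r(C)\ge c'nN^{-3/4}$ for some $c'=c'(q,t)>0$. On the other hand, Lemma~\ref{lem:strength} gives $\sigma_r(C)\le nq^{-k}+\log_qn+2$. Using $N\le\kappa k^2$ and $N\le n$, we obtain
\[
c'\le\frac{(\kappa k^2)^{3/4}}{q^k}+\frac{\log_qn+2}{n^{1/4}} .
\]
Since $n\ge k$, this fails for all sufficiently large $k$.
\end{proof}

\begin{remark}
The cut code of $K_{q^r+1}$ has $\delta_r<n$ and $\sqrt N\le q^r$, so Theorem~\ref{thm:critical} is best possible up to a constant and its logarithmic factor. We do not know whether that factor can be removed. We have not tried to optimize the constant $c$ in Theorem~\ref{thm:main}. Finally, complementation in a repeated simplex code does not preserve the property of being $t$-simplex-free. The equivalence in \cite[Theorem~4.3]{Deng} therefore does not turn our results into bounds for the generalized Hamming weights of these codes.
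\end{remark}

\end{document}
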